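\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\conv}{conv}

\title[Quasi-polynomial algorithms for semidefinite games]{Quasi-polynomial algorithms for Nash equilibria in semidefinite games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
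We show that two-player non-zero-sum semidefinite games admit a quasi-polynomial time approximation scheme. For strategies of orders $m$ and $n$ and payoff tensors of spectral norm at most one, we compute in time $\exp(O(\eps^{-6}\log^5(mn)))$ a list of $\eps$-equilibria that approximates the payoffs of every Nash equilibrium. No non-degeneracy is assumed. The scheme extends the one of Lipton, Markakis and Mehta for bimatrix games, and it also covers complex quantum games whose referee uses local operations and classical communication. It rests on the fact that each of these games is, up to $\eps$, a bimatrix game of quasi-polynomial size.

For unrestricted quantum referees, we prove that all equilibria with a well-conditioned Jacobian can still be listed in quasi-polynomial time, and that the well-conditioned part of a Lemke--Howson path has quasi-polynomial length.
\end{abstract}

\maketitle

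\section{Introduction}

A Nash equilibrium of a bimatrix game can be computed by the pivoting method of Lemke and Howson \cite{LH}, but the number of pivots can be exponential \cite{SvS}. A much better bound is available if an additive error $\eps$ is tolerated. Lipton, Markakis and Mehta \cite{LMM} showed that an $n\times n$ game with payoffs in $[-1,1]$ has an $\eps$-equilibrium in which each player averages $O(\eps^{-2}\log n)$ pure strategies. Exhaustive search thus takes quasi-polynomial time. By a theorem of Rubinstein \cite{Rub}, this is essentially optimal under the exponential time hypothesis for PPAD.

In the \emph{semidefinite games} of Ickstadt, Theobald and Tsigaridas \cite{ITT}, and in non-interactive \emph{quantum games}, the strategies are density matrices. The zero-sum case is a semidefinite program. For the general case, Bostanci and Watrous \cite{BW} placed the approximation problem in PPAD and asked for a Lemke--Howson algorithm. Ickstadt, Theobald, Tsigaridas and Varvitsiotis \cite{ITTV} developed nonlinear Lemke--Howson paths for non-degenerate games, without a bound on the running time, and pointed out how little is known about approximating equilibria. The argument of \cite{LMM} does not settle this. Sampling gives strategies of logarithmic rank, but already the strategies of rank one form a continuum whose nets have exponential size.

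Our main result is a deterministic algorithm which finds an $\eps$-equilibrium of every semidefinite game with payoff tensors of spectral norm at most one in time
\[
\exp\big(O(\eps^{-6}\log^5(mn))\big).
\]
It approximates all Nash equilibria up to payoff equivalence, and so it also approximates the best one (Theorem~\ref{th:qptas}). Behind it is a structural statement. Each player has a computable set of $\exp(O(\eps^{-4}\log^4(mn)))$ strategies whose mixtures imitate all her strategies up to $\eps$ (Theorem~\ref{th:bimatrix}). In particular, the classical Lemke--Howson algorithm, run on this bimatrix subgame, returns an $\eps$-equilibrium of the semidefinite game.

The proof uses a feature of the model in \cite{ITT,ITTV}, namely that a real payoff tensor equals its own partial transpose. We write a smoothed best response to a strategy $Y$ as an expectation over a few copies of $Y$. The bound on the partial transpose makes the error term of this estimator doubly substochastic, and majorization then bounds its relative variance by a constant. Expectations of bounded variance can be enumerated, as we show in Section~\ref{se:cover}. The proof works equally for complex games whose payoff matrices and their partial transposes are bounded.

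For an unrestricted quantum referee, a small bimatrix subgame of this kind need not exist. In Sections~\ref{se:cubic} and~\ref{se:lh} we treat these games under a quantitative condition on the Jacobian studied in \cite[Section~6]{ITTV}. All equilibria at which the Jacobian is bounded below by $1/\kappa$ outside of $d$ directions can be listed in time $\exp(\poly(\kappa,d,1/\eps,\log mn))$. This bounds the number of well-conditioned equilibria and the length of well-conditioned Lemke--Howson paths.

The closest earlier results concern the maximization of a single payoff function over product states. Brand\~ao, Christandl and Yard \cite{BCY} gave a quasi-polynomial algorithm for measurements by local operations and classical communication (LOCC) in one direction. Nets were introduced for this problem by Shi and Wu \cite{SW}. Brand\~ao and Harrow \cite{BH} constructed nets of quasi-polynomial size for one-way LOCC measurements that come with an explicit decomposition. Very recent de Finetti theorems \cite{LOCC1,LOCC2} extend the optimization result to general LOCC measurements, and \cite{LOCC1} also treats measurements with positive partial transposes. For unrestricted measurements, the published bound is $\exp(\tilde O(\sqrt n))$ \cite{BKS,JWX}. An equilibrium asks for more than one optimal value, since each player must respond well to a strategy that is not known in advance. Our nets serve all strategies of the opponent at once, and they need no decomposition.

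\section{Preliminaries}

\subsection{Semidefinite games and approximate equilibria}

Let $\F\in\{\R,\C\}$, $m,n\ge2$ and $0<\eps\le1$. The strategy spaces $\cX$ and $\cY$ consist of the positive semidefinite matrices of trace one over $\F$, of orders $m$ and $n$. A game is given by Hermitian matrices $A,B$ on $\F^m\otimes\F^n$. The first player receives $p_A(X,Y)=\tr(A(X\otimes Y))$ and the second receives $p_B(X,Y)$. With the partial traces $\tr_1$ and $\tr_2$, set
\[
\Phi_A(Y)=\tr_2(A(I\otimes Y)),\qquad \Phi'_B(X)=\tr_1(B(X\otimes I)).
\]
The pair $(X,Y)$ is an \emph{$\eps$-equilibrium} if
\[
p_A(X,Y)\ge\lambda_{\max}(\Phi_A(Y))-\eps\quad\text{and}\quad p_B(X,Y)\ge\lambda_{\max}(\Phi'_B(X))-\eps .
\]
Two strategies of one player are \emph{$\eps$-equivalent} if exchanging them changes each of the two payoffs by at most $\eps$, whatever the opponent plays.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, Frobenius and trace norms, and $|\cdot|$ for the Euclidean norm. Inner products are linear in the second argument.

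\subsection{The size of a payoff tensor}

An additive error requires a normalization. Let $A^\Gamma$ be the partial transpose, defined linearly by $(P\otimes Q)^\Gamma=P\otimes Q^T$, and put
\[
\nu(A)=\max_{|x|=|y|=1}\max\{|A(x\otimes y)|,\,|A^\Gamma(x\otimes y)|\}\ \le\ \max\{\|A\|,\|A^\Gamma\|\}.
\]
Transposing the first factor instead gives the complex conjugate of $A^\Gamma$, so $\nu$ treats the two players alike. Clearly $\|\Phi_A(Y)\|\le\nu(A)$ for $Y\in\cY$.

\begin{example}\label{ex:norms}
a) In a semidefinite game in the sense of \cite{ITT,ITTV}, the matrix $A$ has the entry $A_{ijkl}$ in row $(i,k)$ and column $(j,l)$, where the real tensor satisfies $A_{ijkl}=A_{jikl}=A_{ijlk}$. Thus $A^\Gamma=A$ and $\nu(A)\le\|A\|$. Bimatrix games correspond to diagonal $A$, and then $\nu(A)$ is the largest absolute value of a payoff.

b) In a quantum game, a referee performs a measurement $(E_\omega)$ and pays $a_\omega\in[-1,1]$, so that $A=\sum a_\omega E_\omega$ and $\|A\|\le1$. If all $E_\omega^\Gamma\succeq0$, then $\nu(A)\le1$. This includes LOCC measurements with any number of rounds.

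c) Let $m=n$ and let $A=B$ exchange the two factors. Then $\Phi_A(Y)=Y$ and $\|A\|=1$, but $\nu(A)=\sqrt n$. Every pair $(yy^*,yy^*)$ is a Nash equilibrium. There are $e^{\Omega(n)}$ unit vectors $y$ with pairwise inner products at most $1/4$ in absolute value, and no strategy is a $1/4$-best response to two of them.
\end{example}

\subsection{Tools}

We use the following known facts.
\begin{enumerate}
\item[(T1)] For Hermitian $S,T$ we have $\tr e^{S+T}\le\tr(e^Se^T)$ (Golden--Thompson, see \cite{Bha}).
\item[(T2)] If $S,Z\succeq0$ have decreasingly ordered eigenvalues $s_i$ and $z_i$, then the sum of the $j$ largest eigenvalues of $SZS$ is at most $\sum_{i\le j}s_i^2z_i$ (Horn, see \cite{Bha}).
\item[(T3)] One can construct a multiset of $O(q^2)$ vectors $\sigma\in\{\pm1\}^q$ whose coordinates are uniform and four-wise independent \cite{ABI}. Averaging over it, $\mathbb E|\langle\sigma,y\rangle|\ge|y|/\sqrt3$ for all $y\in\R^q$ \cite{Ber}.
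\item[(T4)] The average of $k$ independent centered Hermitian $n\times n$ matrices of norm at most $2$ has norm at least $\eps$ with probability at most $2ne^{-k\eps^2/32}$ \cite{Tro}.
\item[(T5)] For positive integers $s,q$, some polynomial of degree at most $q$ differs from $x^s$ by at most $2e^{-q^2/(2s)}$ on $[-1,1]$ \cite[Theorem~3.3]{SV}.
\end{enumerate}

All algorithms are deterministic and have rational input. Running times omit a factor polynomial in the input length. We describe the algorithms with exact matrix functions and exact diagonalization. The final estimates leave a constant factor of slack, so standard approximations may be used instead, at polynomial overhead.

\section{Enumerating expectations of bounded variance}\label{se:cover}

For a Hermitian matrix $T$ on $\C^p\otimes\C^D$ and a density matrix $\rho$ of order $D$, we regard $\Phi_T(\rho)$ as a matrix-valued expectation with second moment $\tr(T^2(I\otimes\rho))$. The next lemma takes the place of the enumeration of supports in bimatrix games. Its proof combines the potential function from online learning of quantum states \cite{ACHKN} with Catoni's truncation \cite{Cat}.

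\begin{lemma}\label{le:cover}
Given $T$ with $p\ge2$, $R>0$ and $0<\eta\le1$, one can compute in time $p^{O(\eta^{-2}\log(2D))}$ a list of Hermitian matrices with the following property. Whenever $\tr(T^2(I\otimes\rho))\le R$, some member $T'$ of the list satisfies $\|T'-\Phi_T(\rho)\|_F\le\eta\sqrt R$.
\end{lemma}

\begin{proof}
By scaling, let $R=1$. Write $T=\sum_aE_a\otimes T_a$ with an orthonormal basis $(E_a)$ of the Hermitian $p\times p$ matrices. The coordinates of $\Phi_T(\rho)$ are $\tr(T_a\rho)$, and $\Sigma:=\sum_aT_a^2=\tr_1T^2$ satisfies $\tr(\Sigma\rho)\le1$. With $Q=(I+\Sigma)^{-1/2}$, define matrices of order $D+1$ by
\[
\tilde T_a=QT_aQ\oplus0,\qquad \tilde\rho=\tfrac12Q^{-1}\rho\, Q^{-1}\oplus c,
\]
where $c\ge0$ makes the trace equal to one. Since $Q^2\preceq I$, we have $\sum_a\tilde T_a^2\preceq I$. Put $\mu(\tilde\rho)=(\tr(\tilde T_a\tilde\rho))_a$. This is half the coordinate vector of $\Phi_T(\rho)$, so it suffices to approximate it within $\eta/2$.

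Let $\psi(x)=\ln(1+x+x^2/2)$. From $(1+x+x^2/2)(1-x+x^2/2)\ge1$ we get $\psi(x)\ge x-x^2/2$. Let $\lambda=\eta/8$. For a sign vector $\sigma$ from (T3) or its negative, set $\tilde T_\sigma=\sum_a\sigma_a\tilde T_a$. For every sequence $\sigma^1,\dots,\sigma^j$ of such vectors with $0\le j\le50\eta^{-2}\ln(D+1)$, the algorithm forms
\[
S_j=\sum_{i\le j}\psi(\lambda\tilde T_{\sigma^i}),\qquad\rho_j=e^{S_j}/\tr e^{S_j},
\]
and lists the matrix with coordinates $2\mu(\rho_j)$. This takes the stated time.

To find a good sequence, consider the potential $P_j=\ln\tr e^{S_j}-\tr(\tilde\rho S_j)$. It is nonnegative, and $P_0=\ln(D+1)$. Suppose that $y=\mu(\tilde\rho)-\mu(\rho_j)$ has $|y|>\eta/2$. If we append $\sigma$, then (T1) and the bound on $\psi$ give
\[
P_{j+1}-P_j\le-\lambda\langle\sigma,y\rangle+\tfrac{\lambda^2}{2}\tr\big((\tilde\rho+\rho_j)\tilde T_\sigma^2\big).
\]
Draw $\sigma$ as in (T3) and negate it if $\langle\sigma,y\rangle<0$. Since $\mathbb E\,\tilde T_\sigma^2=\sum_a\tilde T_a^2\preceq I$, the right-hand side has mean at most $-\lambda\eta/(2\sqrt3)+\lambda^2\le-\eta^2/50$. Thus some $\sigma$ lowers the potential by $\eta^2/50$. This can happen at most $50\eta^{-2}\ln(D+1)$ times, and afterwards $|y|\le\eta/2$.
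\end{proof}

\section{A bimatrix view on semidefinite games}

In a bimatrix game, the $m$ pure strategies contain a best response to every mixed strategy. We construct a similar set for semidefinite games.

Let $M$ be a payoff matrix with $\nu(M)\le1$. Fix an integer $\beta\ge2$, and put $\theta=1/\beta$ and $k=\beta^2$. On $\C^m\otimes(\C^n)^{\otimes k}$, let $M_i$ act as $M$ on the first factor and the $i$-th copy of $\C^n$. Define
\[
U=(I+\theta M_k)\cdots(I+\theta M_1),\qquad T=\tfrac12(U+U^*).
\]
The following lemma is the key step. It bounds the second moment of $T$ by a constant multiple of the squared norm of its expectation, independently of $m$ and $n$.

\begin{lemma}\label{le:variance}
For $Y\in\cY$ and $S=I+\theta\Phi_M(Y)$, we have
\[
\Phi_T(Y^{\otimes k})=S^k\quad\text{and}\quad\tr\big(T^2(I\otimes Y^{\otimes k})\big)\le e^4\tr S^{2k}.
\]
\end{lemma}

\begin{proof}
Each copy of $\C^n$ occurs in only one factor of $U$, which gives the first claim. For the second, note that $T^2\preceq\frac12(U^*U+UU^*)$. Tracing out the copies one at a time, from the middle of the product outwards, shows that both $U^*U$ and $UU^*$ have inner product $\tr\mathcal E^k(I)$ with $I\otimes Y^{\otimes k}$. Here $\mathcal E$ is the positive map
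\[
\mathcal E(Z)=\tr_2\big((I+\theta M)(Z\otimes I)(I+\theta M)(I\otimes Y)\big).
\]
Set $\Lambda(Z)=\tr_2(M(Z\otimes I)M(I\otimes Y))$. For $Z\succeq0$, expanding gives
\begin{equation}\label{eq:transfer}
\mathcal E(Z)=SZS-\theta^2\Phi_M(Y)Z\Phi_M(Y)+\theta^2\Lambda(Z)\preceq SZS+\theta^2\Lambda(Z).
\end{equation}

We claim that $\Lambda$ and its adjoint satisfy $\Lambda(I)\preceq I$ and $\Lambda^*(I)\preceq I$. By linearity it suffices to consider $Y=yy^*$. Then $\Lambda(Z)=\sum_lK_l^*ZK_l$, where
\[
K_l=(I\otimes e_l^*)M(I\otimes y),\qquad K_l^*=(I\otimes e_l^*)M^\Gamma(I\otimes\bar y).
\]
For a unit vector $x\in\F^m$, we obtain
\[
\sum_l|K_lx|^2=|M(x\otimes y)|^2\le1,\qquad\sum_l|K_l^*x|^2=|M^\Gamma(x\otimes\bar y)|^2\le1,
\]
which proves the claim.

Let $\|Z\|_{(j)}$ be the sum of the $j$ largest eigenvalues $z_1\ge\dots\ge z_j$ of $Z\succeq0$. It is the maximum of $\tr(PZ)$ over all $0\preceq P\preceq I$ with $\tr P\le j$. By the claim, $\Lambda^*$ maps this set into itself, and so $\|\Lambda(Z)\|_{(j)}\le\|Z\|_{(j)}$. Let $s_1\ge\dots\ge s_m\ge1/2$ be the eigenvalues of $S$, and put $c_i=s_i^2+\theta^2$. By \eqref{eq:transfer} and (T2),
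\[
\|\mathcal E(Z)\|_{(j)}\le\sum_{i\le j}c_iz_i=\sum_{i<j}(c_i-c_{i+1})\|Z\|_{(i)}+c_j\|Z\|_{(j)}.
\]
The coefficients on the right are nonnegative. Induction on $h$ therefore yields $\|\mathcal E^h(I)\|_{(j)}\le\sum_{i\le j}c_i^h$ for all $j$. In particular,
\[
\tr\mathcal E^k(I)\le\sum_i(s_i^2+\theta^2)^k\le(1+4\theta^2)^k\tr S^{2k}\le e^4\tr S^{2k}.\qedhere
\]
\end{proof}

\begin{thm}\label{th:responses}
Let $\nu(M)\le1$. In time $\exp(O(\eps^{-4}\log^3m\,\log n))$ one can compute a finite set $\cX_0\subset\cX$ such that
\[
\max_{X\in\cX_0}p_M(X,Y)\ge\max_{X\in\cX}p_M(X,Y)-\eps\quad\text{for all }Y\in\cY .
\]
\end{thm}

\begin{proof}
Take $\beta=\lceil4\eps^{-1}\ln m\rceil$. Apply Lemma~\ref{le:cover} to $T$, with $p=m$, $D=n^k$, $\eta=\eps/100$ and every power of two $R$ between $e^{-4\beta}$ and $2me^{2\beta+4}$. For each nonzero $T'$ in the resulting lists, put $T'^2/\tr T'^2$ into $\cX_0$. If $\F=\R$, take its real part, which has the same payoffs. The running time is $m^{O(\eps^{-2}k\log n)}$, as stated.

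Fix $Y$, and let $\zeta=\tr S^{2k}$ and $X_Y=S^{2k}/\zeta$. Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $\Phi_M(Y)$, and $\pi_i=s_i^{2k}/\zeta$ those of $X_Y$. Since $\ln(s_1/s_i)\ge(s_1-s_i)/s_1\ge\theta(\lambda_1-\lambda_i)/2$, we have
\[
\beta\sum_i\pi_i(\lambda_1-\lambda_i)\le\sum_i\pi_i\ln(\pi_1/\pi_i)\le\ln m .
\]
Hence $p_M(X_Y,Y)\ge\lambda_1-\eps/4$.

As $e^{-4\beta}\le\zeta\le me^{2\beta}$, one of our values of $R$ lies in $[e^4\zeta,2e^4\zeta]$. By Lemmas~\ref{le:cover} and~\ref{le:variance}, some listed $T'$ satisfies $\|T'-S^k\|_F\le\frac\eps8\|S^k\|_F$. After scaling to Frobenius norm one, $T'$ and $S^k$ have distance at most $\eps/4$. Their squares then differ by at most $\eps/2$ in trace norm. So a member of $\cX_0$ has payoff at least $\lambda_1-3\eps/4$ against $Y$.
\end{proof}

By duality, a set that contains enough approximate best responses can imitate every strategy.

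\begin{thm}\label{th:bimatrix}
Let $\nu(A),\nu(B)\le1$. In time $\exp(O(\eps^{-4}\log^4(mn)))$ one can compute finite sets $\cX_0\subset\cX$ and $\cY_0\subset\cY$ such that every strategy is $\eps$-equivalent to one in $\conv\cX_0$ or $\conv\cY_0$, respectively. In particular, every Nash equilibrium of the bimatrix game with pure strategies $\cX_0$ and $\cY_0$ gives an $\eps$-equilibrium of $(A,B)$.
\end{thm}

\begin{proof}
The matrix $M=A\oplus(-A)\oplus B\oplus(-B)$ on $\F^m\otimes\F^{4n}$ has $\nu(M)\le1$. Let $\cX_0$ be the set that Theorem~\ref{th:responses} gives for $M$, and fix $X\in\cX$. With $Y$ ranging over the density matrices of order $4n$, the minimax theorem gives
\[
\min_{X'\in\conv\cX_0}\max_Y\,p_M(X-X',Y)=\max_Y\min_{X'\in\cX_0}p_M(X-X',Y)\le\eps .
\]
By considering matrices $Y$ supported on one of the four blocks, we see that a minimizer $X'$ is $\eps$-equivalent to $X$. The second player is treated in the same way. The last statement follows because every deviation is $\eps$-equivalent to a deviation in the bimatrix game.
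\end{proof}

We arrive at the main result.

\begin{thm}\label{th:qptas}
Let $\nu(A),\nu(B)\le1$, which holds for every semidefinite game with payoff tensors of spectral norm at most one. In time $\exp(O(\eps^{-6}\log^5(mn)))$ one can compute a nonempty list of $\eps$-equilibria with the following property. For every Nash equilibrium $(X,Y)$, the list contains a pair of strategies that are $\eps$-equivalent to $X$ and $Y$, and whose payoffs differ from those of $(X,Y)$ by at most $\eps$.
\end{thm}

\begin{proof}
Apply Theorem~\ref{th:bimatrix} with $\eps'=\eps/7$, and let $M$ be as in its proof. Let $X'\in\conv\cX_0$ be $\eps'$-equivalent to $X$. Draw $k'=O(\eps^{-2}\log(mn))$ independent members of $\cX_0$ according to the weights of $X'$, and let $X''$ be their average. By (T4), $\|\Phi'_M(X''-X')\|\le\eps'$ with positive probability. Thus some average $X''$ of $k'$ members of $\cX_0$ is $2\eps'$-equivalent to $X$. In the same way we obtain $Y''$.

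Passing from $(X,Y)$ to $(X'',Y'')$ changes the payoffs by at most $4\eps'$, and the best response payoffs by at most $2\eps'$. Hence $(X'',Y'')$ is a $6\eps'$-equilibrium. The algorithm runs through all $(|\cX_0||\cY_0|)^{k'}$ pairs of averages and tests each by two eigenvalue computations. The list is nonempty because a Nash equilibrium exists.
\end{proof}

By Example~\ref{ex:norms}~a) and \cite{Rub}, a polynomial running time for each fixed $\eps$ would contradict the exponential time hypothesis for PPAD. By Example~\ref{ex:norms}~c), the theorems of this section fail for general quantum games if $\nu(A)$ is replaced by $\|A\|$. The equilibria in that example are highly degenerate, and we show next that this is unavoidable.

\section{Regular zeros of cubic maps}\label{se:cubic}

Let $N\ge2$, and let $M$ be a linear operator on $\C^N\otimes\C^N$ with $\|M\|\le1$ and $M(x\otimes y)=M(y\otimes x)$. It need not be Hermitian. Define
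\[
\Psi(z)=(I\otimes z^*)M(z\otimes z),\qquad L_zx=2(I\otimes z^*)M(z\otimes x).
\]
Thus $L_z$ is the complex-linear part of the differential of $\Psi$. Given $d\ge0$ and $0<\delta\le1$, let $\omega=d+1/\delta+1/\eps+\ln N$. With a large absolute constant $c$, we use in this section the parameters
\begin{gather*}
\beta=\lceil8\delta^{-2}\ln(2N)\rceil,\qquad h=\lceil c\,\omega^3\rceil,\qquad b=\lceil16\eps^{-2}\ln(128h^2)\rceil,\\
\ell=bh,\qquad J=100\beta^2\ell,\qquad K=J^2 .
\end{gather*}
All of them are polynomial in $\omega$.

\begin{thm}\label{th:cubic}
In time $\exp(\poly(\omega))$ one can compute a list containing a point within distance $\eps$ of every unit vector $z$ for which $|\Psi(z)|^2\le1/K$ and $L_z$ has at most $d$ singular values below $\delta$.
\end{thm}

We turn $|\Psi|^2$ into an operator on the symmetric tensors $\Sym^K(\C^N)$ and show that it has few states of low energy near $z^{\otimes K}$. The expansion around $z^{\otimes K}$ follows Bogoliubov's theory of bosons, see \cite{LNSS}. The use of a polynomial filter for a truncated operator is an idea from \cite{AKLV}.

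For an orthonormal basis $e_0,\dots,e_{N-1}$, let $a_j$ be the usual annihilation operators on symmetric tensors, so that $a_ia_j=a_ja_i$ and $a_ia_j^*-a_j^*a_i=\delta_{ij}$. Put $a(f)=\sum_j\bar f_ja_j$. Define $\Theta:\Sym^K\to\C^N\otimes\Sym^{K-1}$ and $H$ by
\[
\Theta=\frac1K\sum_{i,j,p,q}\langle e_i\otimes e_j,M(e_p\otimes e_q)\rangle\;e_i\otimes a_j^*a_pa_q,\qquad H=\Theta^*\Theta .
\]
These operators do not depend on the basis. The map $\sum_pe_p\otimes a_p$ has norm $\sqrt k$ on $\Sym^k$, so $\|\Theta\|\le\sqrt K$ and $0\preceq H\preceq KI$.

For the analysis, fix $z$ as in the theorem and take $e_0=z$. For a subspace $E\subset z^\perp$ with orthonormal basis $(f_i)$, let $\cN_E=\sum_ia(f_i)^*a(f_i)$, and write $\cN=\cN_{z^\perp}$. Let $\cL_j\subset\Sym^K$ be the sum of the eigenspaces of $\cN$ with eigenvalue at most $j$. Denote the projection onto $\cL_j$ by $\Pi_j$, and the compression of $H$ to $\cL_J$ by $H_J$.

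\begin{lemma}\label{le:energy}
We have $\langle z^{\otimes K},Hz^{\otimes K}\rangle\le4$ and $\|H_J\|\le16J$. Moreover, there is a subspace $E\subset z^\perp$ of codimension at most $d_1=(d+1+4\delta^{-2})(2+\log_2J)$ such that
\[
H_J\succeq\tfrac{\delta^2}8\,\cN_E-64I\quad\text{on }\cL_J .
\]
\end{lemma}

\begin{proof}
Let $\psi\in\cL_J$ be a unit vector, $\psi'=a_0^2\psi/K$ and $L=L_z$. The antilinear map $Cu=\sum_{j\ge1}\langle u\otimes e_j,M(z\otimes z)\rangle e_j$ has Frobenius norm at most one. Sorting the terms of $\Theta$ according to which of $j,p,q$ vanish, we obtain
\begin{equation}\label{eq:expand}
\Theta\psi=\sum_{p\ge1}Le_p\otimes a_p\psi+\sum_ie_i\otimes a(Ce_i)^*\psi'+\phi,\qquad|\phi|\le6 .
\end{equation}
Indeed, $a_0$ has norm at most $\sqrt K$, and $\sum_{p\ge1}e_p\otimes a_p$ maps $\cL_J$ with norm at most $\sqrt J$. So the contributions to $\phi$ are as follows.
\begin{itemize}
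\item The term $j=p=q=0$ has norm at most $|\Psi(z)|\sqrt K\le1$.
\item The terms with $j=0$ and exactly one of $p,q$ zero give the first sum, with $(I-\cN/K)\psi$ in place of $\psi$. The difference has norm at most $2J^{3/2}/K\le1$.
\item The terms with $j\ge1$ and $p=q=0$ give the second sum exactly.
\item The terms with two nonzero indices have norm at most $3J/\sqrt K=3$, and those with three have norm at most $J^{3/2}/K\le1$.
\end{itemize}
The contraction $a_0^2/K$ commutes with $a(f)$ for $f\perp z$. Hence the commutation relations give
\begin{equation}\label{eq:create}
|a(f)^*\psi'|^2\le|f|^2+|a(f)\psi|^2\qquad(f\perp z).
\end{equation}
It follows that $|\Theta\psi|\le2\sqrt J+\sqrt{J+1}+6\le4\sqrt J$. For $\psi=z^{\otimes K}$, only the terms with $p=q=0$ survive, and $|\Theta\psi|\le2$. This proves the first two claims.

There is a subspace $\mathcal U\subset\C^N$ of codimension at most $d_0=d+1+4\delta^{-2}$ on which
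\[
|L^*u|\ge\delta|u|,\qquad L^*u\perp z,\qquad|Cu|\le\delta|u|/2 .
\]
Let $E_0=L^*\mathcal U$. For $f\in E_0$, let $u_f\in\mathcal U$ be its preimage and set $\tau f=Cu_f$. The antilinear map $\tau$ has norm at most $1/2$ and Frobenius norm at most $1/\delta$. Put $E_{-1}=z^\perp$ and $E_s=\{f\in E_0:\tau f\in E_{s-1}\}$. Then $E_s$ is a complex subspace of codimension at most $(s+1)d_0$ in $z^\perp$.

For $f\in E_0$, applying $u_f^*\otimes I$ to \eqref{eq:expand} gives
\[
a(f)\psi=(u_f^*\otimes I)(\Theta\psi-\phi)-a(\tau f)^*\psi' .
\]
Let $f$ run through an orthonormal basis of $E_s$, and write $n_s=\langle\psi,\cN_{E_s}\psi\rangle^{1/2}$. The matrix $\sum_f(\tau f)(\tau f)^*$ is at most $1/4$ times the projection onto $E_{s-1}$. By the triangle inequality and \eqref{eq:create},
\[
n_s\le\delta^{-1}(|\Theta\psi|+6)+\big(\delta^{-2}+n_{s-1}^2/4\big)^{1/2}\le\delta^{-1}(|\Theta\psi|+7)+n_{s-1}/2 .
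\]
Since $n_{-1}\le\sqrt J$, the choice $s=\lceil\log_2J\rceil$ gives $n_s\le2\delta^{-1}(|\Theta\psi|+8)$. Squaring proves the last claim with $E=E_s$.
\end{proof}

Let $g(\lambda)=(1-\lambda/K)^{2\beta K}$ and $F=g(H)\big(g(H)+g(8)I\big)^{-1}$. We extend $F$ by zero to $(\C^N)^{\otimes K}$. It satisfies $0\preceq F\preceq I$, and it is computed without knowledge of $z$.

\begin{lemma}\label{le:filter}
We have $\langle z^{\otimes K},Fz^{\otimes K}\rangle\ge1/4$ and $\tr(\Pi_\ell F)\le2^h/16$.
\end{lemma}

\begin{proof}
By Markov's inequality, at least half of the spectral measure of $H$ in $z^{\otimes K}$ lies in $[0,8]$. There $F$ is at least $1/2$, which gives the first claim.

The eigenvalue $r$ of $\cN_E$ on $\cL_J$ has multiplicity at most $N^r(J+1)^{d_1}$. By Lemma~\ref{le:energy} and the choice of $\beta$,
\[
\tr e^{-\beta H_J}\le2e^{64\beta}(J+1)^{d_1}.
\]
We transfer this bound to $H$. On $[0,16J]$, the function $(1-\lambda/(32J))^{16\beta J}$ lies between $e^{-\beta\lambda}$ and $e^{-\beta\lambda/2}$. By (T5), a polynomial $\pi$ of degree at most $J/5$ approximates it there with error $2e^{-\beta\ell/8}\le N^{-\ell}$. Since also $e^{-32\beta J}\le N^{-\ell}$, we get
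\begin{align*}
e^{-2\beta\lambda}&\le\pi(\lambda)^2+3N^{-\ell}&&\text{for all }\lambda\ge0,\\
\pi(\lambda)^2&\le e^{-\beta\lambda}+3N^{-\ell}&&\text{for }0\le\lambda\le16J .
\end{align*}
The operator $H$ maps $\cL_j$ into $\cL_{j+3}$, and $\ell+3J/5\le J$. Therefore $\pi(H)\Pi_\ell=\pi(H_J)\Pi_\ell$. With $\dim\cL_\ell\le N^\ell$, it follows that
\[
\tr(\Pi_\ell e^{-2\beta H})\le\tr(\Pi_\ell\,\pi(H_J)^2)+3\le\tr e^{-\beta H_J}+6 .
\]
Finally, $g(8)\ge e^{-32\beta}$ implies $F\preceq e^{32\beta}e^{-2\beta H}$ on $\Sym^K$. Thus $\tr(\Pi_\ell F)\le8e^{96\beta}(J+1)^{d_1}$. The binary logarithm of this number is $O(\omega^3+\omega^2\log^2(c\,\omega))$, which is at most $h-4$ when $c$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cubic}]
We first construct an operator with bounded second moment. Let $\tr'$ be the partial trace over the last $b$ factors. Starting from $F_h=F$, define for $i=h,\dots,1$
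\[
T_i=\tr'F_i,\qquad F_{i-1}=T_i(T_i+2I)^{-1},\qquad G_i=(I-F_{i-1}\otimes I)F_i(I-F_{i-1}\otimes I).
\]
All $F_i$ and $G_i$ lie between $0$ and $I$, and
\begin{equation}\label{eq:second}
\tr'G_i^2\preceq\tr'G_i=4T_i(T_i+2I)^{-2}\preceq I .
\end{equation}

Let $\xi_i$ be the tensor power of $z$ on which $F_i$ acts, and $r_i=\langle\xi_i,F_i\xi_i\rangle^{1/2}$. By Lemma~\ref{le:filter}, $r_h\ge1/2$. The compression of the projection $\xi_0\xi_0^*\otimes I^{\otimes\ell}$ to $\Sym^K$ has its range in $\cL_\ell$, so it is at most $\Pi_\ell$. Together with $F_{i-1}\preceq\frac12\tr'F_i$, this gives $r_0^2\le2^{-h}\tr(\Pi_\ell F)\le1/16$. Hence $r_i-r_{i-1}\ge1/(4h)$ for some $i$. For this index,
\[
\langle\xi_i,G_i\xi_i\rangle^{1/2}\ge|F_i^{1/2}\xi_i|-|F_{i-1}\xi_{i-1}|\ge r_i-r_{i-1}\ge\sqrt\alpha,\qquad\alpha:=1/(16h^2).
\]

Apply Lemma~\ref{le:cover} to every $G_i$, with the last $b$ factors in the role of $\C^p$, $R=1$ and $\eta=\alpha/2$. By \eqref{eq:second}, the state $\rho=\xi_{i-1}\xi_{i-1}^*$ satisfies its hypothesis, and the corresponding expectation lies in the convex set $\{\gamma\succeq0:\tr\gamma\le1\}$. Project all listed matrices onto this set. One of the resulting matrices $\gamma$ satisfies $\langle z^{\otimes b},\gamma z^{\otimes b}\rangle\ge\alpha/2$.

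It remains to recover $z$ from $\gamma$. Let $\gamma_1$ be the sum of the $b$ marginals of $\gamma$ on single factors. Its eigenvectors with eigenvalue above $\alpha/8$ span a space $S$ of dimension at most $8b/\alpha$. Write the component of $z$ orthogonal to $S$ as $su$, with $s\ge0$ and, unless $s=0$, a unit vector $u\perp S$. For $s>0$, let $P=(I-uu^*)^{\otimes b}$. Then $\tr(\gamma(I-P))\le\langle u,\gamma_1u\rangle\le\alpha/8$, and therefore
\[
\sqrt{\alpha/2}\le|\gamma^{1/2}Pz^{\otimes b}|+|\gamma^{1/2}(I-P)z^{\otimes b}|\le(1-s^2)^{b/2}+\sqrt{\alpha/8}.
\]
So $s^2\le\ln(8/\alpha)/b\le\eps^2/16$. For each $\gamma$, the algorithm outputs an $\eps/2$-net of the unit ball of $S$. Every step takes time $\exp(\poly(\omega))$.
\end{proof}

\section{Non-degenerate equilibria and Lemke--Howson paths}\label{se:lh}

We now assume only $\|A\|,\|B\|\le1$. Fix a Hermitian matrix $P$ over $\F$ with $\|P\|\le1$, and a number $t_0\ge1$. For $t\in[0,t_0]$, let $G(t)$ be the game $(A+tP\otimes I,B)$. The Lemke--Howson paths of \cite{ITTV} consist of equilibria of these games for $P=e_ke_k^T$. Set
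\[
W=wI-\Phi_A(Y)-tP,\qquad V=vI-\Phi'_B(X),
\]
\[
\cF(X,Y,w,v,t)=(WX,\ VY,\ \tr X-1,\ \tr Y-1).
\]
The Nash equilibria of $G(t)$, with their payoffs $w$ and $v$, are the zeros of $\cF$ with $X,Y,W,V\succeq0$, see \cite[Theorem~2.1]{ITTV}. We call these zeros \emph{equilibrium points}.

We measure tuples by the sum of the trace norms and absolute values of their entries. The map $\cF$ is quadratic, and its Taylor expansion has the form
\begin{equation}\label{eq:taylor}
\cF(p+\dot p)=\cF(p)+D\cF(p)\dot p+\mathcal Q(\dot p,\dot p),\qquad\|\mathcal Q(\dot p,\dot q)\|\le\|\dot p\|\,\|\dot q\|,
\end{equation}
with $\mathcal Q$ bilinear. Here the variations $\dot p=(\dot X,\dot Y,\dot w,\dot v,\dot t)$ have Hermitian $\dot X$ and $\dot Y$.

\begin{definition}
Let $\kappa\ge1$. An equilibrium point $p$ is \emph{$(\kappa,d)$-regular} if $\|D\cF(p)\dot p\|\ge\|\dot p\|/\kappa$ on a real subspace of codimension at most $d$ in $\{\dot t=0\}$. It is \emph{$\kappa$-smooth} if this inequality holds on a hyperplane in the space of all variations.
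\end{definition}

Thus $(\kappa,0)$-regularity bounds the condition number of an equilibrium. For $d>0$, the equilibrium need not be isolated or strictly complementary. A $\kappa$-smooth point is a well-conditioned point of a path, possibly a turning point, and it is $(\kappa,1)$-regular. We first show that regularity limits the number of nearly best responses, as non-degeneracy does in bimatrix games.

\begin{lemma}\label{le:rank}
At a $(\kappa,d)$-regular point, each of $W$ and $V$ has at most $r=\lfloor8\kappa^2+d+2\rfloor$ eigenvalues in $[0,1/(2\kappa)]$. In particular, $X$ and $Y$ have rank at most $r$.
\end{lemma}

\begin{proof}
Let $S_W$ be the span of the corresponding eigenvectors of $W$, and $s=\dim S_W$. Consider the variations $(\dot X,0,0,0,0)$ in the regular subspace for which $\dot X$ is traceless and supported on $S_W$. They form a space of dimension at least $s^2/2-d-1$. For each of them,
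\[
\|\dot X\|_1/\kappa\le\|W\dot X\|_1+\|\Phi'_B(\dot X)Y\|_1\le\|\dot X\|_1/(2\kappa)+\|\Phi'_B(\dot X)Y^{1/2}\|_F .
\]
So the last term is at least $\|\dot X\|_F/(2\kappa)$. Its squares, summed over an orthonormal basis of all complex matrices on $S_W$, add up to $\tr(B_0^2(I\otimes Y))\le s$, where $B_0$ is the compression of $B$ to $S_W\otimes\F^n$. Hence $s^2/2-d-1\le4\kappa^2s$, which implies $s\le r$. The same argument applies to the space $S_V$ defined by $V$.
\end{proof}

\begin{thm}\label{th:regular}
Let $\|A\|,\|B\|\le1$. In time $\exp(\poly(\kappa,d,t_0,1/\eps,\log mn))$ one can compute a list containing a point within distance $\eps$ of every $(\kappa,d)$-regular equilibrium point.
\end{thm}

\begin{proof}
Fix such a point. By Lemma~\ref{le:rank}, we can write $X=U_1U_1^*$ and $Y=U_2U_2^*$ with $U_1\in\mathcal H_1=\F^{m\times r}$ and $U_2\in\mathcal H_2=\F^{n\times r}$. Then $WU_1=0$ and $VU_2=0$. Put $A'=(wI-tP)\otimes I-A$ and $B'=vI-B$. Both have norm at most $4t_0$. The pair $U=(U_1,U_2)$ is a zero of
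\[
\Psi_0(U)=\big(\Phi_{A'}(U_2U_2^*)U_1,\ \Phi'_{B'}(U_1U_1^*)U_2\big).
\]

Define $M_0$ on $(\mathcal H_1\oplus\mathcal H_2)^{\otimes2}$ as follows. On $\mathcal H_1\otimes\mathcal H_2$ it acts as $A'$ on the row indices. On $\mathcal H_2\otimes\mathcal H_1$ it acts likewise as $B'$, with the factors exchanged. On the other two summands it is zero. Let $M$ be the symmetrization followed by $M_0/(4t_0)$. Then $M$ is as in Section~\ref{se:cubic}, with $N=(m+n)r$ and $\Psi=\Psi_0/(4t_0)$, and the unit vector $z=U/\sqrt2$ is a zero of $\Psi$.

To bound the differential, consider $Z=(Z_1,Z_2)$ and set $\dot X=Z_1U_1^*+U_1Z_1^*$ and $\dot Y=Z_2U_2^*+U_2Z_2^*$. We require that the columns of $Z_1$ and $Z_2$ are orthogonal to $S_W$ and $S_V$, respectively, and that $\dot p=(\dot X,\dot Y,0,0,0)$ lies in the regular subspace. These are at most $d+4r^2$ real conditions. Under them, $\tr\dot X=\tr\dot Y=0$ and
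\begin{align*}
D\Psi_0(U)Z&=\big(WZ_1-\Phi_A(\dot Y)U_1,\ VZ_2-\Phi'_B(\dot X)U_2\big)=:(R_1,R_2),\\
D\cF(p)\dot p&=(R_1U_1^*,\ R_2U_2^*,\ 0,\ 0).
\end{align*}
Let $\varrho=|(R_1,R_2)|$. Regularity gives $\|\dot X\|_1+\|\dot Y\|_1\le2\kappa\varrho$. It follows that $\|WZ_1\|_F+\|VZ_2\|_F\le4\kappa\varrho$, and so $|Z|\le8\kappa^2\varrho$. Thus $D\Psi(z)=D\Psi_0(U)/(8t_0)$ is bounded below by $\delta=1/(64\kappa^2t_0)$ on a real subspace of codimension at most $d+4r^2$.

We will apply Theorem~\ref{th:cubic} with the parameters $\delta/4$, $d'=d+4r^2+32\delta^{-2}$ and a small constant multiple of $\eps$. Let $K$ be the corresponding number. The operator $M$ depends on the equilibrium only through $(w,v,t)$. We run through a grid for these three numbers, so that one choice approximates them within $\eps/6$ and changes $M$ by at most $\min\{\delta/6,K^{-1/2}\}$. For this choice $|\Psi(z)|^2\le1/K$, and the lower bound on $D\Psi(z)$ is still $\delta/2$.

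The difference $D\Psi(z)-L_z$ is the map $x\mapsto(I\otimes x^*)M(z\otimes z)$. As a real-linear map it has squared Frobenius norm at most $2$, so at most $32\delta^{-2}$ of its singular values exceed $\delta/4$. Therefore $L_z$ has at most $d'$ singular values below $\delta/4$, and Theorem~\ref{th:cubic} lists an approximation of $z$. After taking real parts if $\F=\R$, we obtain approximations of $X=U_1U_1^*$ and $Y=U_2U_2^*$ in trace norm.
\end{proof}

\begin{cor}\label{co:length}
Let $\|A\|,\|B\|\le1$.
\begin{enumerate}
\item The game has at most $\exp(\poly(\kappa,\log mn))$ Nash equilibria that are $(\kappa,0)$-regular.
\item The set of $\kappa$-smooth equilibrium points has length (one-dimensional Hausdorff measure) at most $\exp(\poly(\kappa,t_0,\log mn))$. In particular, this bounds the length of the $\kappa$-smooth part of a Lemke--Howson path.
\end{enumerate}
\end{cor}

\begin{proof}
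(1) If $p$ and $p+\dot p$ are two such equilibria, then \eqref{eq:taylor} gives $\|\dot p\|/\kappa\le\|\dot p\|^2$. So they have distance at least $1/\kappa$, and we apply Theorem~\ref{th:regular} with $\eps=1/(3\kappa)$.

(2) By Theorem~\ref{th:regular}, the set is a union of the stated number of pieces of diameter at most $1/(4\kappa)$. Fix a piece and a point $p_0$ in it. Write the hyperplane at $p_0$ as $\ker\varphi$, where $\|\varphi\|=1$ and $\varphi(e)=1$ for a unit vector $e$.

Let $p,p'$ be points of the piece, with midpoint $\bar p$. Since $\cF$ is quadratic, $D\cF(\bar p)(p-p')=0$. By \eqref{eq:taylor}, $D\cF(\bar p)$ is bounded below by $1/(2\kappa)$ on $\ker\varphi$. Its norm is $O(t_0)$. Decomposing $p-p'$ along $\ker\varphi$ and $e$ gives
\[
\|p-p'\|=O(\kappa t_0)\,|\varphi(p-p')| .
\]
So the piece is an $O(\kappa t_0)$-Lipschitz image of a subset of an interval of length $1/(4\kappa)$, and its length is $O(t_0)$.
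\end{proof}

A bimatrix game has only polynomially many pure strategy pairs. In contrast, the first bound cannot be made polynomial, even for constant $\kappa$ and equilibria of rank one.

\begin{example}
Let $\F=\R$ and $m=n=2^q$, and index the coordinates by $(\mathbb Z/2)^q$. Define $A=B$ by
\[
A(e_x\otimes e_y)=\tfrac12(e_x\otimes e_{x+y}+e_{x+y}\otimes e_y),
\]
so that $\|A\|=1$. Let $S$ be a subgroup, $z$ its normalized indicator vector, $X=Y=zz^T$ and $Q=I-X$. Then $\Phi_A(Y)=\Phi'_B(X)$ is the average of two projections, one onto the vectors supported on $S$ and one onto the $S$-invariant vectors. These commute, and their product is $X$. Hence $(X,Y)$ is an equilibrium with $w=v=1$ and $W=V\succeq Q/2$.

For $u\perp z$, both $(I\otimes u^T)A(z\otimes z)$ and $(I\otimes z^T)A(z\otimes u)$ vanish. Thus $Q\Phi_A(\dot Y)X=Q\Phi_A(Q\dot YQ)X$. Let $\dot t=0$ and $\varrho=\|D\cF(p)\dot p\|$. From the component $W\dot X+(\dot wI-\Phi_A(\dot Y))X$, its analogue for the second player and the trace components, we read off in turn
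\[
\|Q\dot XQ\|_1\le2\varrho,\quad\|Q\dot XX\|_1\le6\varrho,\quad|z^T\dot Xz|\le3\varrho,\quad\|\dot X\|_1\le17\varrho,\quad|\dot w|\le18\varrho,
\]
and the same bounds for $\dot Y$ and $\dot v$. So the equilibrium is $(70,0)$-regular. There are at least $2^{\lfloor q^2/4\rfloor}=n^{\Omega(\log n)}$ subgroups.
\end{example}

\section{Conclusion and outlook}

Up to an additive error measured in the spectral norm of its payoff tensors, every semidefinite game is a bimatrix game of quasi-polynomial size, and its equilibria can be approximated in quasi-polynomial time. The same holds for quantum games with an LOCC referee.

For an unrestricted referee, we have obtained such a bound only for regular equilibria. Whether some $\eps$-equilibrium can always be found in quasi-polynomial time under the sole assumption $\|A\|,\|B\|\le1$ remains open, and the same is true under the still weaker assumption that all expected payoffs lie in $[-1,1]$. We have not optimized the exponents. It would be interesting to know whether Theorem~\ref{th:qptas} holds with the running time $n^{O(\eps^{-2}\log n)}$ known for bimatrix games.

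\begin{thebibliography}{99}
\bibitem{ACHKN} S.~Aaronson, X.~Chen, E.~Hazan, S.~Kale, and A.~Nayak. Online learning of quantum states. In \emph{Proc.\ NeurIPS}, 2018.
\bibitem{ABI} N.~Alon, L.~Babai, and A.~Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{J. Algorithms}, 7, 1986.
\bibitem{AKLV} I.~Arad, A.~Kitaev, Z.~Landau, and U.~Vazirani. An area law and sub-exponential algorithm for 1D systems. arXiv:1301.1162.
\bibitem{BKS} B.~Barak, P.~Kothari, and D.~Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. In \emph{Proc.\ STOC}, 2017.
\bibitem{Ber} B.~Berger. The fourth moment method. \emph{SIAM J. Comput.}, 26, 1997.
\bibitem{Bha} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{BW} J.~Bostanci and J.~Watrous. Quantum game theory and the complexity of approximating quantum Nash equilibria. \emph{Quantum}, 6:882, 2022.
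\bibitem{BCY} F.~Brand\~ao, M.~Christandl, and J.~Yard. A quasipolynomial-time algorithm for the quantum separability problem. In \emph{Proc.\ STOC}, 2011.
\bibitem{BH} F.~Brand\~ao and A.~Harrow. Estimating operator norms using covering nets. arXiv:1509.05065.
\bibitem{Cat} O.~Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann.\ Inst.\ H. Poincar\'e Probab.\ Statist.}, 48, 2012.
\bibitem{ITT} C.~Ickstadt, T.~Theobald, and E.~Tsigaridas. Semidefinite games. arXiv:2202.12035.
\bibitem{ITTV} C.~Ickstadt, T.~Theobald, E.~Tsigaridas, and A.~Varvitsiotis. Nash equilibria in semidefinite games and Lemke--Howson paths. arXiv:2506.11940.
\bibitem{JWX} F.~G. Jeronimo, P.~Wu, and H.~Xu. Optimal quantum de Finetti theorems via argmax rounding. arXiv:2608.02590.
\bibitem{LH} C.~E. Lemke and J.~T. Howson. Equilibrium points of bimatrix games. \emph{J. SIAM}, 12, 1964.
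\bibitem{LNSS} M.~Lewin, P.~T. Nam, S.~Serfaty, and J.~P. Solovej. Bogoliubov spectrum of interacting Bose gases. \emph{Comm.\ Pure Appl.\ Math.}, 68, 2015.
\bibitem{LMM} R.~Lipton, E.~Markakis, and A.~Mehta. Playing large games using simple strategies. In \emph{Proc.\ ACM EC}, 2003.
\bibitem{Rub} A.~Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. In \emph{Proc.\ FOCS}, 2016.
\bibitem{SV} S.~Sachdeva and N.~Vishnoi. Faster algorithms via approximation theory. \emph{Found.\ Trends Theor.\ Comput.\ Sci.}, 9, 2014.
\bibitem{SvS} R.~Savani and B.~von Stengel. Hard-to-solve bimatrix games. \emph{Econometrica}, 74, 2006.
\bibitem{SW} Y.~Shi and X.~Wu. Epsilon-net method for optimizations over separable states. arXiv:1112.0808.
\bibitem{Tro} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found.\ Comput.\ Math.}, 12, 2012.
\bibitem{LOCC1} A quantum de Finetti theorem for full LOCC. Preprint, arXiv:2612.22902.
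\bibitem{LOCC2} On the power of unentanglement with LOCC measurements. Preprint, arXiv:2612.27178.
\end{thebibliography}

\end{document}
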